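\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\es}{\varepsilon_{s}}
\newcommand{\en}{\varepsilon_{n}}
\newcommand{\capa}{\text{C}}
\newcommand{\Ib}{I_{\rm b}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ord}{O}
\DeclareMathOperator{\ord}{o}

\title{Low-Signal-Energy Capacity of the Discrete-Time Poisson Channel at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity per photon of the discrete-time Poisson channel under an average-energy constraint is determined up to an error that vanishes with the signal energy $\es$, uniformly in the mean $\en\geq0$ of the additive noise. The noise may be Poisson, geometric, or negative binomial with any number $m\geq1$ of modes, and on-off keying is optimal to this accuracy. For $\en=c\es^{\alpha}$, with fixed $c>0$ and $0<\alpha\leq1$, the capacity per photon is $\alpha\log\es^{-1}-\lfloor1/\alpha\rfloor^{-1}\log\log\es^{-1}$ plus an explicit constant and a vanishing remainder. The second-order term thus jumps whenever $1/\alpha$ crosses an integer. The constant terms for the noiseless channel and for fixed Poisson noise are also obtained. For fixed geometric noise the capacity per unit cost is $\log(1+1/\en)$, which corrects an earlier value, and the rate of approach to this limit is found.
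\end{abstract}

\section{Motivation and Notation}

In the Gaussian channel, signal and noise energies affect the capacity only through their ratio, and one expansion serves for all weak signals. The discrete-time Poisson channel has no such scaling. Without noise, Martinez \cite{martinez08} showed that its capacity at low signal energy $\es$ is $-\es\log\es$ to first order. With Poisson noise of fixed mean the capacity is only about $\es\log\log\es^{-1}$ \cite{lapidoth11,li23}, and with geometric noise it is linear in $\es$. The known expansions of the capacity take the noise to be either fixed or proportional to $\es$, and so leave open how one behaviour turns into another. We give a formula for the capacity per photon that holds at all noise levels at once and is accurate beyond the constant term.

The channel is memoryless. Its input is an energy $X\geq0$, and its output is the photon count
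\begin{equation}
  Y=S_X+Z.
\end{equation}
Here $S_x$ has the Poisson law $\pi_x(y)=e^{-x}x^y/y!$ and the noise $Z$ is independent of the signal. The law of $Y$ given $X=x$ is denoted by $Q_x$. The capacity $\capa(\es)$ is the supremum of $I(X;Y)$, in nats, over all inputs with $\E X\leq\es$. No peak constraint is imposed.

We treat the three noise models of \cite{martinez08} as members of one family. For $m\in[1,\infty]$, let
\begin{equation}\label{eq:nb}
  q_\mu(y)=\frac{\mu^y}{y!}\Bigl(1+\frac{\mu}{m}\Bigr)^{-m-y}\prod_{i=0}^{y-1}\Bigl(1+\frac{i}{m}\Bigr),\qquad y=0,1,\dots,
\end{equation}
be the negative binomial law with mean $\mu$ and variance $v(\mu)=\mu+\mu^2/m$. For integer $m$ it describes the photon count of thermal light in $m$ modes. It is geometric for $m=1$ and Poisson for $m=\infty$, where formulas are read as limits. The noise $Z$ has law $q=q_{\en}$, and $\en=0$ gives the noiseless channel.

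The strength of the signal is measured by
\begin{equation}\label{eq:L}
  \rho=\frac{\es}{\sigma},\qquad L=\log\frac1\rho,\qquad\text{where }\sigma=\max\bigl\{1,\sqrt{v(\en)}\bigr\}.
\end{equation}
Thus $L\geq\log\es^{-1}$, with equality if the noise variance is at most one. On-off keying with pulse energy $x\geq\es$ sends $x$ with probability $\es/x$ and $0$ otherwise. We denote its mutual information by $\Ib(x)$. Finally, $u^+=\max\{u,0\}$ and $g(u)=(1+u)\log(1+u)-u\log u$.

Section~\ref{sec:main} states the results and compares them with earlier work. All proofs are deferred to the appendices.

\section{Main Results and Discussion}\label{sec:main}

\subsection{Capacity Asymptotics at an Arbitrary Noise Level}

Theorem~1 of \cite{martinez08} says that $\capa(\es)/\es=L+\ord(L)$ in the noiseless channel. Lapidoth, Shapiro, Venkatesan and Wang \cite{lapidoth11} obtained the same for Poisson noise with $\en=c\es$, where $c\geq0$ is fixed. The sharpest result we know in that setting is due to Wang and Wornell \cite{wang14},
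\begin{equation}\label{eq:ww}
  -\frac32+\ord(1)\leq\frac{\capa(\es)}{\es}-\bigl(L-\log L-\log(1+c)\bigr)\leq2+\log13+\ord(1).
\end{equation}
For fixed Poisson noise, the ratio of $\capa(\es)/\es$ to $\log L$ was placed asymptotically between $\frac12$ and $2$ in \cite{lapidoth11}, and Li \cite{li23} proved that it tends to one.

Our formula is built from the divergence per unit energy at noise level $\mu>0$,
\begin{equation}
  d_\mu(x)=\frac1x\,D(\pi_x*q_\mu\|q_\mu),
\end{equation}
where $*$ denotes convolution. For Poisson and for geometric noise, respectively,
\begin{equation}\label{eq:dExplicit}
  d_\mu(x)=\Bigl(1+\frac\mu x\Bigr)\log\Bigl(1+\frac x\mu\Bigr)-1,\qquad
  d_\mu(x)=\log\Bigl(1+\frac1\mu\Bigr)-\frac{H(\pi_x*q_\mu)-g(\mu)}{x}.
\end{equation}
Since the input $0$ has no cost, a theorem of Verd\'u \cite{verdu90} gives the capacity per unit cost for $\en>0$ as
\begin{equation}\label{eq:verdu}
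  \capa_1=\sup_{\es>0}\frac{\capa(\es)}{\es}=\sup_{x>0}d_{\en}(x).
\end{equation}
At positive $\es$ we truncate this expression and evaluate it at a slightly raised noise level. Put $\nu=\en+\rho$ and
\begin{equation}\label{eq:Phi}
  \Phi=\sup_{x>0}\,\E\min\Bigl\{d_\nu(x),\frac{L}{1+S_x}\Bigr\},\qquad
  \theta=1-\frac{\en}{\rho}\log\Bigl(1+\frac{\rho}{\en}\Bigr),
\end{equation}
with $\theta=1$ if $\en=0$. Note that $0\leq\theta\leq\min\{1,\rho/(2\en)\}$.

\begin{theorem}\label{thm:main}
There are absolute constants $K$ and $L_0$ such that, for all $\es>0$, $\en\geq0$ and $m\in[1,\infty]$ with $L\geq L_0$,
\begin{equation}\label{eq:main}
  \biggl|\frac{\capa(\es)}{\es}-\Phi-\theta\biggr|\leq K\min\{1,\Phi\}\,\frac{\log L}{L^{1/4}}.
\end{equation}
The same bound holds with $\sup_x\Ib(x)$ in place of $\capa(\es)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:weak} covers $\en\leq\exp(-L^{1/4})$ and Appendix~\ref{app:strong} covers all larger $\en$.
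\end{proof}

Both the absolute and the relative error therefore vanish as $\es\to0$, however $\en$ and $m$ vary with $\es$.

\subsection{Explicit Expansions}

We first evaluate the formula for noise that decays as a power of the signal energy.

\begin{theorem}\label{thm:power}
Let $\en=c\es^\alpha$ with $\alpha$ and $c$ fixed, where either $0<\alpha<1$ and $c>0$, or $\alpha=1$ and $c\geq0$. Put $k=\lfloor1/\alpha\rfloor$ and $B=\bigl((k+1)\alpha-1\bigr)/(k+1)!$. As $\es\to0$, uniformly in $m\in[1,\infty]$,
\begin{equation}\label{eq:stair}
  \frac{\capa(\es)}{\es}=\alpha\log\frac1{\es}-\frac1k\log\log\frac1{\es}+c_0+\ord(1),
\end{equation}
where
\begin{equation}
  c_0=\begin{cases}-\log c-1-\frac1k\log(ekB),&\alpha<1,\\[2pt] \log2-1-g(c),&\alpha=1.\end{cases}
\end{equation}
On-off keying with pulse energy $(kBL)^{-1/k}$ attains Eq.~\eqref{eq:stair}.
\end{theorem}

The case $\alpha=1$ closes the gap in Eq.~\eqref{eq:ww}. In particular, the noiseless channel has
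\begin{equation}
  \capa(\es)=\es\Bigl(\log\frac1{\es}-\log\log\frac1{\es}+\log2-1+\ord(1)\Bigr).
\end{equation}
The constant $\log2-1$ has appeared before on the achievability side, in the analysis of pulse-position modulation (see, e.g., \cite{jarzyna17}). We know of no earlier expansion of the capacity for $0<\alpha<1$.

At higher noise levels the law of the noise matters. For Poisson noise we have the following.

\begin{theorem}\label{thm:poisson}
Let $m=\infty$, and let $\es$ and $\en>0$ vary so that $L\to\infty$. Put $\Lambda=\log(L/\en)$.
\begin{enumerate}
\item If $\Lambda\to\infty$ and $\Lambda L^{-1}\log L\to\xi\in[0,\infty)$, then
\begin{equation}\label{eq:lambert}
  \frac{\capa(\es)}{\es}=\Lambda-\log\Lambda-1+\log u+\ord(1),
\end{equation}
where $u\in(0,1]$ solves $u-1-\log u=\xi$.
\item If $\en/L\to\zeta\in(0,\infty)$, then $\capa(\es)/\es\to1/(\zeta w)$, where $w>0$ solves $(1+w)\log(1+w)-w=1/\zeta$.
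\item If $\en/L\to\infty$, then $\capa(\es)/\es=\bigl(1+\ord(1)\bigr)\sqrt{L/(2\en)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:power} and~\ref{thm:poisson} are derived in Appendix~\ref{app:eval}.
\end{proof}

For fixed $\en>0$, the first case adds two terms to the result of \cite{li23},
\begin{equation}
  \frac{\capa(\es)}{\es}=\log\log\frac1{\es}-\log\log\log\frac1{\es}-\log\en-1+\ord(1).
\end{equation}
The third case has the form that \cite{li23} found for the optical intensity channel with Gaussian noise.

\subsection{Capacity per Unit Cost}

With finitely many modes and a fixed noise level, the capacity per photon stays bounded.

\begin{theorem}\label{thm:thermal}
For $m<\infty$ and $\en>0$, the capacity per unit cost is $\capa_1=\log(1+m/\en)$. For geometric noise of fixed mean $\en>0$, with $\beta=\log(1+1/\en)$, we have as $\es\to0$
\begin{equation}\label{eq:geom}
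  \frac{\capa(\es)}{\es}=\beta-\frac\beta L\biggl(\frac12\log\frac{2\pi eL}{\beta}-g(\en)+\ord(1)\biggr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thermal}.
\end{proof}

The minimum energy per bit in geometric noise is thus $\log2/\log(1+1/\en)$. Theorem~2 of \cite{martinez08} states the smaller value $\en\log2$, that is, $\capa_1=1/\en$. That value cannot hold, because Eq.~\eqref{eq:dExplicit} gives $d_{\en}(x)\leq\beta<1/\en$ for all $x$. The argument in \cite{martinez08} inserts a lower bound on $u$ into $u\log u$, a function which decreases near zero. The expression $\log(1+1/\en)$ is familiar as the Holevo limit per photon of the bosonic channel with thermal noise \cite{ding17}. In that related model, Banaszek \emph{et al.} \cite{banaszek19} observed that pulse-position modulation with photon counting approaches it.

\subsection{Discussion}

Eq.~\eqref{eq:Phi} can be read as follows. A pulse of energy $x$ supplies about $d_\nu(x)$ nats of evidence per photon. Its position, however, is worth only about $L$ nats, which are shared among all the photons detected in it. A given signal photon arrives in a group of size $1+S_x$, and this explains the truncation at $L/(1+S_x)$. The term $\theta$ is the contribution of the empty slots.

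For $\en=c\es^\alpha$ each photon supplies about $\alpha L$ nats. Groups of up to $k=\lfloor1/\alpha\rfloor$ photons are fully used, and waste begins with groups of $k+1$. The pulse energy can therefore be raised to order $L^{-1/k}$, which produces the steps in Eq.~\eqref{eq:stair}. As a consequence, the approximation in Eq.~\eqref{eq:ww} cannot be extended to growing ratios $\en/\es$. For $\alpha\leq\frac12$ it would fall short of the capacity per photon by the unbounded amount $(1-1/k)\log L+\Ord(1)$.

Our converses use the duality bound \cite{lapidoth03}, as do those in \cite{lapidoth11,wang14,li23}. The idea of an auxiliary output law that follows the noise at small counts and has a heavier tail comes from these works. The main new step is Lemma~\ref{lem:stable}. It shows that an error of order $\log L$ in the truncation has a vanishing effect on the optimum, so that upper and lower bounds can be matched without locating the best pulse energy. We have not optimized $K$, $L_0$ or the exponent $\frac14$, and the theorems give no numerical guarantee at practical energies.

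\appendices

\section{Preliminary Facts}\label{app:prelim}

In Appendices~\ref{app:prelim}--\ref{app:strong}, $L$ exceeds a sufficiently large absolute constant and all implied constants are absolute.

For a positive summable function $r$ on the outputs, write $D(Q\|r)=\sum_yQ(y)\log\bigl(Q(y)/r(y)\bigr)$. The duality bound \cite{lapidoth03} states that $I(X;Y)\leq\E D(Q_X\|R)$ for every probability law $R$. Normalizing $r$ and using $\log u\leq u-1$, we obtain for $b_1\geq0$
\begin{equation}\label{eq:dual}
  D(Q_x\|r)\leq b_0+b_1x\ \text{ for all }x\geq0\quad\Longrightarrow\quad\capa(\es)\leq b_0+b_1\es+\sum_yr(y)-1.
\end{equation}

If $f$ has polynomial growth and $f(0)=0$, the Poisson law satisfies
\begin{equation}\label{eq:poisId}
  \frac{\E f(S_x)}{x}=\E\frac{f(1+S_x)}{1+S_x},\qquad
  x\frac{d}{dx}\E f(S_x)=\sum_{s\geq1}\pi_x(s)\,s\bigl(f(s)-f(s-1)\bigr).
\end{equation}
In particular $\E(1+S_x)^{-1}\leq1/x$. The inequality $(w-t)^+\leq w^2/(4t)$ gives, for any random variable $W$ of finite variance and any $t>0$,
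\begin{equation}\label{eq:cheb}
  \E(W-\E W-t)^+\leq\frac{\Var W}{4t}.
\end{equation}

By Eq.~\eqref{eq:nb}, the ratio $q_\mu(y+1)/q_\mu(y)$ is proportional to $(1+y/m)/(1+y)$. Since $m\geq1$, the law $q_\mu$ is log-concave. Moreover,
\begin{equation}\label{eq:llr}
  \log\frac{q_{\mu'}(y)}{q_\mu(y)}=y\log\frac{\mu'}{\mu}-(m+y)\log\frac{m+\mu'}{m+\mu}.
\end{equation}

\begin{lemma}\label{lem:convex}
For $\mu'\geq0$ and $\mu>0$, the function $x\mapsto D(\pi_x*q_{\mu'}\|q_\mu)$ is convex on $[0,\infty)$. In particular, $d_\mu$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $Z'$ have law $q_{\mu'}$. The divergence equals $\E[-\log q_\mu(S_x+Z')]-H(S_x+Z')$. The second derivative of the first term is the mean of a second difference of $-\log q_\mu$, and is therefore nonnegative. For an independent Poisson variable $S'_u$ of mean $u$,
\[
  H(S_{x+u}+Z')-H(S_x+Z')=I(S'_u;S'_u+S_x+Z').
\]
This is nonnegative, and it is nonincreasing in $x$ by data processing. The entropy is thus monotone and midpoint concave, hence concave. The last claim follows because $xd_\mu(x)$ is convex and vanishes at $x=0$.
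\end{proof}

\section{Asymptotics for Weak Noise}\label{app:weak}

Let $\en\leq\exp(-L^{1/4})$. Then $\sigma=1$, $\es=e^{-L}$ and $\nu=\en+\es$. With $\ell=\log(1/\nu)$ we have $L^{1/4}-\log2\leq\ell\leq L$, so $\nu$ is smaller than any fixed negative power of $L$.

Define $b(y)=\sum_{i<y}\log(1+i/m)$ and $a(y)=\log y!-b(y)$. Both lie between $0$ and $\log y!$. By Eq.~\eqref{eq:nb}, the function $V=-\log q_\nu$ and the noise law satisfy
\begin{equation}\label{eq:V}
  0\leq V(y)-y\ell-a(y)\leq\nu(1+y),\qquad q(y)\leq e^{-y\ell-a(y)}.
\end{equation}
Since $H(S_x)=x-x\log x+\E\log S_x!$, we may define
\begin{equation}\label{eq:gammaDef}
  \gamma(x)=\frac{\E a(S_x)-H(S_x)}{x}=\log x-1-\E\frac{b(1+S_x)}{1+S_x}.
\end{equation}
The ratio $b(1+s)/(1+s)$ is nondecreasing in $s$ and lies in $[0,\log(1+s)]$. Hence
\begin{equation}\label{eq:gamma}
  \log\frac{x}{1+x}-1\leq\gamma(x)\leq\log x-1,\qquad x\gamma'(x)\leq1.
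\end{equation}

Let $f_t(0)=0$ and $f_t(s)=\bigl(t-L/(1+s)\bigr)^+$ for $s\geq1$, and put
\begin{equation}
  T_t(x)=\E f_t(S_x)=\frac1x\sum_{y\geq2}\pi_x(y)(ty-L)^+,\qquad
  M(t)=\max_{0<x\leq L}\bigl(\gamma(x)-T_t(x)\bigr).
\end{equation}
The maximum is attained because $\gamma(x)\to-\infty$ as $x\to0$. We let $x_t$ be any maximizer. The function $T_t(x)$ is nondecreasing in $t$ and in $x$, and for $t>0$
\begin{equation}\label{eq:Tbounds}
  t(1-e^{-x})-\frac Lx\leq T_t(x)\leq t(1-e^{-x}).
\end{equation}

\begin{lemma}\label{lem:stable}
For $\frac12L^{1/4}\leq t\leq2L$ we have $M(t)\geq-\log L-4$, $x_t\geq L^{-2}$ and $T_t(x_t)\leq3\log L$. On this interval, $M$ is Lipschitz with constant $\Ord(L^{-1/4})$.
\end{lemma}
\begin{proof}
The choice $x=1/L$ in Eqs.~\eqref{eq:gamma} and~\eqref{eq:Tbounds} gives the first bound. It implies $\log x_t-T_t(x_t)\geq-\log L-3$, from which the next two follow. If $x\geq4L/t$, then $x\geq2$ and Eq.~\eqref{eq:Tbounds} gives $T_t(x)\geq t/2>3\log L$. Hence $x_t<4L/t$.

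Let $n$ be the least positive integer with $t(1+n)\geq L$, so that $n\leq\max\{1,L/t\}\leq L$. The function $f_t$ is nondecreasing, and $f_t(s)-f_t(s-1)=L/(s(s+1))$ for $s\geq n+1$. At $x=x_t$ the derivative of $\gamma-T_t$ is nonnegative. Eqs.~\eqref{eq:gamma} and~\eqref{eq:poisId} then give
\begin{equation}
  1\geq xT_t'(x)\geq L\sum_{s\geq n+1}\frac{\pi_x(s)}{1+s}=\frac Lx\Pr(S_x\geq n+2).
\end{equation}
Therefore $\Pr(S_x\geq n+2)\leq4/t$ and $\pi_x(n+1)\leq(n+2)/L\leq7/t$. Stirling's bound gives $\pi_x(s)\leq(2\pi s)^{-1/2}$ for $s\geq1$, so $\pi_x(n-1)\leq n^{-1/2}$ for every $n\geq1$. It follows that
\[
  \pi_x(n)^2=\frac{n+1}{n}\,\pi_x(n-1)\pi_x(n+1)\leq\frac{6\sqrt n}{L}\leq\frac{6}{\sqrt L}.
\]
Altogether, $\Pr(S_{x_t}\geq n)=\Ord(L^{-1/4})$.

The function $M$ is nonincreasing and $1$-Lipschitz, because $-T_t(x)$ has these properties in $t$ for each $x$. For $u>0$ we have $M(t+u)-M(t)\geq T_t(x_t)-T_{t+u}(x_t)$. Dividing by $u$ and letting $u\to0$, we find $0\geq M'(t)\geq-\Pr(S_{x_t}\geq n)$ wherever $M'(t)$ exists. Integration over $t$ completes the proof.
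\end{proof}

\begin{lemma}\label{lem:div}
For $0\leq\mu\leq\nu$ and $L^{-2}\leq x\leq L$, we have $H(q_\mu)=\Ord(\nu L)$ and
\begin{equation}
  \frac1xD(\pi_x*q_\mu\|q_\nu)=\ell+\gamma(x)+\Ord(L^{-1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $Z'$ have law $q_\mu$, so that $\Pr(Z'\geq1)\leq\nu$ and $\E Z'^2\leq3\nu$. By Eq.~\eqref{eq:V}, $0\leq V(y)\leq\nu+2Ly^2$. Hence $H(Z')\leq\E V(Z')=\Ord(\nu L)$. Since $\E S_x^2\leq2L^2$, the event $Z'\geq1$ contributes $\Ord(\nu L^3)$ to both $\E V(S_x+Z')$ and $\E V(S_x)$. Thus
\[
  \E V(S_x+Z')=x\ell+\E a(S_x)+\Ord(\nu L^3).
\]
Also, $H(S_x)\leq H(S_x+Z')\leq H(S_x)+H(Z')$. Subtracting the entropy and dividing by $x$ leaves an error $\Ord(\nu L^5)=\Ord(L^{-1})$.
\end{proof}

Set $t_\pm=\ell\pm4\log L$, which lie in the range of Lemma~\ref{lem:stable}, and
\begin{equation}\label{eq:PhiPm}
  \Phi_+=\ell+M(t_-),\qquad\Phi_-=\ell+M(t_+).
\end{equation}
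By that lemma, $\Phi_+-\Phi_-=\Ord(L^{-1/4}\log L)$ and $\Phi_\pm\geq\ell-2\log L\geq2$. For weak noise, Theorem~\ref{thm:main} is therefore a consequence of
\begin{gather}
  \Phi_--\Ord(L^{-1})\leq\sup_x\frac{\Ib(x)}{\es}-\theta\leq\frac{\capa(\es)}{\es}-\theta\leq\Phi_++\Ord(L^{-1}),\label{eq:sandC}\\
  \Phi_--\Ord(L^{-1})\leq\Phi\leq\Phi_++\Ord(L^{-1}).\label{eq:sandPhi}
\end{gather}
We prove these bounds in turn.

\emph{Upper bound on the capacity.}
Let $r(y)=q_\nu(y)$ for $y\leq1$, and $r(y)=q_\nu(y)+\es/(Ly^2)$ for $y\geq2$. Then $\sum_yr(y)-1\leq\es/L$. In view of Eq.~\eqref{eq:dual}, it suffices to show that
\begin{equation}\label{eq:pointwise}
  D(Q_x\|r)\leq\es\theta+x\bigl(\Phi_++\Ord(L^{-1})\bigr)\qquad\text{for all }x\geq0.
\end{equation}

Suppose first that $L^{-2}\leq x\leq L$. For $y\geq2$ we have $V(y)-\log L-2\log y\geq t_-y$, and hence
\[
  -\log r(y)\leq\min\{V(y),\,L+\log L+2\log y\}\leq V(y)-(t_-y-L)^+.
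\]
Since $Q_x(y)\geq q(0)\pi_x(y)\geq(1-\nu)\pi_x(y)$, we obtain
\[
  D(Q_x\|r)\leq D(Q_x\|q_\nu)-(1-\nu)xT_{t_-}(x).
\]
Lemma~\ref{lem:div} and $T_{t_-}\leq L$ now give Eq.~\eqref{eq:pointwise}.

Next let $x<L^{-2}$. The function $F(x)=D(Q_x\|q_\nu)$ is nonnegative, convex by Lemma~\ref{lem:convex}, and at least $D(Q_x\|r)$. By Eq.~\eqref{eq:llr},
\[
  F(0)=\en\log\frac{\en}{\nu}+(m+\en)\log\Bigl(1+\frac{\es}{m+\en}\Bigr)\leq\es\theta.
\]
Convexity, Lemma~\ref{lem:div} and Eq.~\eqref{eq:gamma} give
\[
  F(x)\leq F(0)+xL^2F(L^{-2})\leq\es\theta+x(\ell-2\log L)\leq\es\theta+x\Phi_+.
\]

Finally let $x>L$. Every $y\geq0$ satisfies $-\log r(y)\leq L+\log L+2\log(1+y)$. By Jensen's inequality, $D(Q_x\|r)\leq L+\log L+2\log(2+x)\leq2x\leq x\Phi_+$. This proves Eq.~\eqref{eq:pointwise}.

\emph{Lower bound for on-off keying.}
Let $L^{-2}\leq x\leq L$ and $p=\es/x$, and let $R=(1-p)q+pQ_x$ be the output law. Since $H(Q_x)\leq H(q)+H(S_x)$,
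\begin{equation}\label{eq:IbH}
  \Ib(x)\geq H(R)-H(q)-pH(S_x).
\end{equation}
We write $H(R)-H(q)=\sum_y\bigl(\phi(R(y))-\phi(q(y))\bigr)$ with $\phi(u)=u-u\log u$. The function $\phi$ is concave and increasing on $[0,1]$, with $\phi(0)=0$ and $\phi'(u)=-\log u$. As $q(0)\geq R(0)\geq(1-\es)q(0)\geq1-\nu$, the term $y=0$ is $\Ord(\es\nu)$.

For $y\geq1$ put $w(y)=p\pi_x(y)=\es\pi_x(y-1)/y\leq\es$. From $Q_x(y)\geq e^{-x}q(y)+q(0)\pi_x(y)$ we get
\[
  R(y)\geq(1-\es)\bigl(q(y)+(1-\en)w(y)\bigr).
\]
Monotonicity and two applications of concavity give $\phi(R(y))\geq(1-\es)\bigl(\phi(q(y))+(1-\en)\Delta(y)\bigr)$, where
\begin{equation}
  \Delta(y)=\phi\bigl(q(y)+w(y)\bigr)-\phi\bigl(q(y)\bigr)=w(y)\int_0^1\log\frac{1}{q(y)+sw(y)}\,ds\geq0.
\end{equation}
Because $\sum_{y\geq1}\phi(q(y))\leq\en+H(q)=\Ord(\nu L)$, it follows that
\begin{equation}\label{eq:HR}
  H(R)-H(q)\geq(1-\nu)\sum_{y\geq1}\Delta(y)-\Ord(\es\nu L).
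\end{equation}

For $y=1$, the bounds $q(1)\leq\en$ and $w(1)\leq\es$ yield
\[
  \Delta(1)\geq w(1)\int_0^1\log\frac1{\en+s\es}\,ds=\es e^{-x}(\ell+\theta).
\]
For $y\geq2$, Eq.~\eqref{eq:V} and $w(y)\leq e^{-L}$ yield
\[
  \Delta(y)\geq w(y)\Bigl(y\ell+a(y)-\log\bigl(1+e^{y\ell+a(y)-L}\bigr)\Bigr).
\]
We have $\log(1+e^u)\leq(u+\log L)^++1/L$ and $a(y)\leq y\log y\leq2y\log L+y^2/L^2$. The last logarithm is thus at most $(t_1y-L)^++y^2/L^2+1/L$, where $t_1=\ell+3\log L$. Summing over $y\geq1$, with $\sum w(y)\leq\sum yw(y)=\es$ and $\sum y^2w(y)=\es(1+x)$, we find
\begin{equation}\label{eq:sumDelta}
  \frac1{\es}\sum_{y\geq1}\Delta(y)\geq\ell+\frac{\E a(S_x)}{x}+\theta e^{-x}-T_{t_1}(x)-\frac3L.
\end{equation}
The right-hand side is $\Ord(L)$, so the factor $1-\nu$ in Eq.~\eqref{eq:HR} changes it by $\Ord(\nu L)$.

It remains to remove the factor $e^{-x}$. If $\ell\geq L/2$, then $T_{t_+}(x)-T_{t_1}(x)=(1-e^{-x})\log L\geq\theta(1-e^{-x})$. If $\ell<L/2$, then $\en>\sqrt{\es}-\es$, and so $\theta=\Ord(\sqrt{\es})$. In either case, Eqs.~\eqref{eq:gammaDef} and~\eqref{eq:IbH}--\eqref{eq:sumDelta} give
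\begin{equation}\label{eq:IbWeak}
  \frac{\Ib(x)}{\es}\geq\ell+\theta+\gamma(x)-T_{t_+}(x)-\Ord(L^{-1}),\qquad L^{-2}\leq x\leq L.
\end{equation}
The choice $x=x_{t_+}$ completes the proof of Eq.~\eqref{eq:sandC}.

\emph{Bounds on $\Phi$.}
With $d=d_\nu(x)$, the expectation in Eq.~\eqref{eq:Phi} equals
\begin{equation}\label{eq:Emin}
  d-T_d(x)-e^{-x}(d-L)^+.
\end{equation}
For $L^{-2}\leq x\leq L$, Lemma~\ref{lem:div} and Eq.~\eqref{eq:gamma} show that $d=\ell+\gamma(x)+\Ord(L^{-1})$ lies in $[t_-,t_+]$. The expectation is then at most $\Phi_++\Ord(L^{-1})$. For $x<L^{-2}$ it is at most $d_\nu(L^{-2})\leq\ell-2\log L$, and for $x>L$ it is at most $L/x<1$. This proves the upper bound in Eq.~\eqref{eq:sandPhi}.

For the lower bound take $x=x_{t_+}$. Suppose that $d>L$. Then $t_+>L$, and $3\log L\geq T_{t_+}(x)\geq\frac L2(1-e^{-x})$ forces $x<1$. But then $\gamma(x)\leq-1$ and $d<\ell\leq L$, a contradiction. The last term of Eq.~\eqref{eq:Emin} therefore vanishes, and $T_d\leq T_{t_+}$ gives the lower bound.

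\section{Asymptotics for Strong Noise}\label{app:strong}

We compare a pulse with an increase of the noise mean. For $\mu>0$ let $J_\mu(x)=D(q_{\mu+x}\|q_\mu)$. By Eq.~\eqref{eq:llr}, $J_\mu(0)=0$ and
\begin{equation}\label{eq:Jder}
  J_\mu'(x)=\log\Bigl(1+\frac x\mu\Bigr)-\log\Bigl(1+\frac{x}{m+\mu}\Bigr),\qquad J_\mu''(x)=\frac1{v(\mu+x)}.
\end{equation}

\begin{lemma}\label{lem:J}
For all $\mu,x>0$ we have $J_\mu(x)\leq xd_\mu(x)\leq J_\mu(x)+\log(1+x/\mu)$.
\end{lemma}
\begin{proof}
The function $\log(q_{\mu+x}/q_\mu)$ is affine in $y$, with slope $J_\mu'(x)$. The laws $\pi_x*q_\mu$ and $q_{\mu+x}$ have the same mean, so this function has expectation $J_\mu(x)$ under both. Hence
\[
  xd_\mu(x)=J_\mu(x)+D(\pi_x*q_\mu\|q_{\mu+x}).
\]
The last term is zero for $m=\infty$. For finite $m$, let $\Gamma$ be a gamma variable of shape $m$ and mean one, with density $f$ and differential entropy $h$. Put $\Gamma'=(x+\mu\Gamma)/(\mu+x)$. The two laws are Poisson mixtures with intensities $(\mu+x)\Gamma'$ and $(\mu+x)\Gamma$. By data processing, their divergence is at most that of $\Gamma'$ from $\Gamma$, namely
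\[
  \log(1+x/\mu)-h+\E\bigl[-\log f(\Gamma')\bigr].
\]
The function $-\log f$ is convex for $m\geq1$, and $\Gamma'$ is a convex combination of $\Gamma$ and $\E\Gamma$. By Jensen's inequality the expectation is at most $\E[-\log f(\Gamma)]=h$.
\end{proof}

Now let $\en>\exp(-L^{1/4})$. Write $J=J_{\en}$ and $j(x)=J(x)/x=\int_0^1J'(sx)\,ds$. Both $J'$ and $j$ are increasing and concave and vanish at zero, and $xJ''(x)\leq1$. Hence
\begin{equation}\label{eq:jProps}
  j(x)\leq J'(x)\leq\min\Bigl\{2j(x),\frac{x}{v(\en)}\Bigr\},\qquad xj'(x)\leq\min\{1,j(x)\}.
\end{equation}
Define $x_0$ by $J(x_0)=L$, and put $j_0=j(x_0)=L/x_0$ and $\omega=\min\{1,j_0\}$. We shall prove that
\begin{equation}\label{eq:strong}
  \frac{\capa(\es)}{\es},\quad\sup_x\frac{\Ib(x)}{\es}\quad\text{and}\quad\Phi\quad\text{all equal}\quad j_0+\Ord(\omega L^{-1/4}).
\end{equation}

We first locate $x_0$. If $j_0\geq1$, then $x_0\leq L$ and $j_0\leq\log(1+L/\en)$. So $j_0\leq2L^{1/4}$ in all cases, that is, $x_0\geq\frac12L^{3/4}$. Also $L=J(x_0)\leq x_0^2/(2v(\en))$, and the two bounds together give $x_0\geq\sigma\sqrt L$. For $0\leq s\leq\sigma$, the inequality $\en/m\leq\sigma$ implies $v(\en+s)\leq5\sigma^2$. Hence $J(\sigma)\geq\frac1{10}$ and $j_0\geq j(\sigma)\geq1/(10\sigma)$. In summary,
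\begin{equation}\label{eq:x0}
  \sigma\sqrt L\leq x_0\leq10\sigma L,\qquad\frac1\sigma\leq10\omega,\qquad j_0\leq2\omega L^{1/4}.
\end{equation}
Since $\sigma\leq1+\en\leq2\en\exp(L^{1/4})$, we also have
\begin{equation}\label{eq:small}
  \log\Bigl(1+\frac{x_0}{\en}\Bigr)=\Ord(L^{1/4}),\qquad\theta\leq\frac{\rho}{2\en}\leq10\,\omega\,e^{-L/2}.
\end{equation}
Eq.~\eqref{eq:strong} implies $\omega\leq2\min\{1,\Phi\}$. Together with the bound on $\theta$, it therefore yields Theorem~\ref{thm:main} for strong noise.

\emph{Upper bound on the capacity.}
We need the standard fact that a log-concave law has $H(q)\geq\log\sigma-\Ord(1)$. To verify it, let $q^*=q(y_0)$ be the largest probability and $n=\lceil e/q^*\rceil$. Unimodality gives $q(y_0\pm n)\leq1/n\leq q^*/e$. Log-concavity then gives $q(y_0+i)\leq q^*e^{1-|i|/n}$ for all $i$. Hence $v(\en)=\Ord(q^*n^3)$, so that $\sigma=\Ord(1/q^*)$, while $H(q)\geq-\log q^*$.

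Choose
\[
  r(y)=q(y)+\frac{\rho}{4\sigma L^2}\Bigl(1+\frac{|y-\en|}{\sigma}\Bigr)^{-2}.
\]
Comparison with an integral gives $\sum_y(1+|y-\en|/\sigma)^{-2}\leq2(1+\sigma)\leq4\sigma$, so $\sum_yr(y)-1\leq\rho/L^2$. The first term of $r$ shows that $D(Q_x\|r)\leq xd_{\en}(x)$. The second term, with $H(Q_x)\geq H(q)$ and $\E|S_x+Z-\en|\leq x+\sigma$, shows that
\[
  D(Q_x\|r)\leq U(x)=L+2\log L+2\log(2+x/\sigma)+K_1
\]
for an absolute constant $K_1>0$. Now $d_{\en}(x)$ is nondecreasing and $U(x)/x$ is decreasing. For any $x_1>0$ we use the first bound below $x_1$ and the second above it, and Eq.~\eqref{eq:dual} gives
\begin{equation}\label{eq:convStrong}
  \frac{\capa(\es)}{\es}\leq\max\Bigl\{d_{\en}(x_1),\frac{U(x_1)}{x_1}\Bigr\}+\frac1{\sigma L^2}.
\end{equation}
Take $x_1=x_0$. By Lemma~\ref{lem:J} and Eqs.~\eqref{eq:x0} and~\eqref{eq:small}, the maximum is $\bigl(L+\Ord(L^{1/4})\bigr)/x_0$. Hence $\capa(\es)/\es\leq j_0+\Ord(\omega L^{-1/2})$.

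\emph{Lower bound for on-off keying.}
Let $x\geq\sigma$, $p=\es/x$ and $R=(1-p)q+pQ_x$, and let $Y$ have law $Q_x$. Then $\Ib(x)\geq pD(Q_x\|R)$. Take any function $A$ with $\sum_yq(y)e^{A(y)}=1$. We apply the variational inequality
\[
  D(Q_x\|R)\geq\E f(Y)-\log\sum_yR(y)e^{f(y)}
\]
to $f=\min\{A,L\}$. The sum is at most $1+pe^L=1+\sigma/x$, so
\begin{equation}\label{eq:achStrong}
  \frac{\Ib(x)}{\es}\geq\frac1x\Bigl(\E A(Y)-\E\bigl(A(Y)-L\bigr)^+-\log(1+\sigma/x)\Bigr).
\end{equation}

Set $\delta=L^{-1/4}$, $x=(1-\delta)x_0$ and $A=\log(q_{\en+x}/q)$. As in Lemma~\ref{lem:J}, $\E A(Y)=J(x)\leq(1-\delta)L$. By Eq.~\eqref{eq:jProps},
\[
  \Var A(Y)=J'(x)^2\bigl(x+v(\en)\bigr)\leq4xj(x)^2+2xj(x)\leq4L(1+j_0).
\]
Eq.~\eqref{eq:cheb} gives $\E(A(Y)-L)^+\leq(1+j_0)/\delta$. Integrating the bound on $j'$ gives $j(x)\geq j_0-2\omega\delta$. Since $1/x\leq2j_0/L$, we conclude from Eq.~\eqref{eq:x0} that
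\[
  \frac{\Ib(x)}{\es}\geq j_0-2\omega\delta-\Ord\Bigl(\frac{j_0(1+j_0)}{\delta L}\Bigr)=j_0-\Ord(\omega L^{-1/4}).
\]

\emph{Bounds on $\Phi$.}
For $s\geq0$ we have $v(\en+s)\leq v(\nu+s)\leq(\nu/\en)^2v(\en+s)$. By Eq.~\eqref{eq:Jder}, therefore, $(\en/\nu)^2J\leq J_\nu\leq J$. The expectation in Eq.~\eqref{eq:Phi} is at most $\min\{d_\nu(x),L/x\}$. Lemmas~\ref{lem:convex} and~\ref{lem:J} then give
\[
  \Phi\leq\max\{d_\nu(x_0),j_0\}\leq j_0+\Ord(\omega L^{-1/2}).
\]

For the lower bound, take again $x=(1-\delta)x_0$ and put $j_1=(\en/\nu)^2j(x)$. Then $j_1\leq\min\{d_\nu(x),j_0\}$, and $j_1\geq j_0-\Ord(\omega\delta)$ by Eq.~\eqref{eq:small}. Using Eq.~\eqref{eq:cheb} in the last step,
\[
  \Phi\geq j_1-\E\Bigl(j_0-\frac L{1+S_x}\Bigr)^+\geq j_1-\frac{j_0}{x_0}\E(1+S_x-x_0)^+\geq j_1-\frac{j_0^2}{L}\Bigl(1+\frac1{4\delta}\Bigr).
\]
The subtracted term is $\Ord(\omega L^{-1/4})$. This establishes Eq.~\eqref{eq:strong} and completes the proof of Theorem~\ref{thm:main}.

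\section{Expansions for Power-Law and Poisson Noise}\label{app:eval}

Under the hypotheses of Theorem~\ref{thm:power}, Appendix~\ref{app:weak} applies for small $\es$. For $\alpha<1$ we have $\ell=\alpha L-\log c+\ord(1)$ and $\theta=\ord(1)$. For $\alpha=1$ we have $\ell=L-\log(1+c)$ and $\ell+\theta=L+1-g(c)$. In both cases $t_\pm=\alpha L+\Ord(\log L)$, so Eq.~\eqref{eq:sandC} and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:CM}
  \frac{\capa(\es)}{\es}=\ell+\theta+M(\alpha L)+\ord(1).
\end{equation}
An integer $s$ satisfies $\alpha(1+s)>1$ exactly when $s\geq k$. Hence $T_{\alpha L}(x)=L\tau(x)$, where
\[
  \tau(x)=\sum_{s\geq k}\pi_x(s)\Bigl(\alpha-\frac1{1+s}\Bigr)=Bx^k\bigl(1+\Ord(x)\bigr)\qquad\text{as }x\to0.
\]
The function $\tau$ is positive and increasing, and it depends on neither $L$ nor $m$. Lemma~\ref{lem:stable} gives $\tau(x_{\alpha L})\leq3L^{-1}\log L$, so $x_{\alpha L}\to0$.

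Fix $\eta\in(0,1)$. By Eq.~\eqref{eq:gamma}, on a fixed neighbourhood of zero we have
\[
  \log x-1-\eta-(1+\eta)BLx^k\leq\gamma(x)-T_{\alpha L}(x)\leq\log x-1-(1-\eta)BLx^k.
\]
The maximum of $\log x-B'x^k$ is $-\frac1k\log(ekB')$, attained at $x=(kB')^{-1/k}$. Letting $\eta\to0$ after $L\to\infty$, we obtain
\[
  M(\alpha L)=-1-\frac1k\log(ekBL)+\ord(1),
\]
uniformly in $m$. With Eq.~\eqref{eq:CM}, this proves Eq.~\eqref{eq:stair}. At $x=(kBL)^{-1/k}$ we have $\gamma(x)-T_{\alpha L}(x)=M(\alpha L)+\ord(1)$ and $|T_{t_+}(x)-T_{\alpha L}(x)|=\Ord(x\log L)=\ord(1)$. Eq.~\eqref{eq:IbWeak} then gives the claim on on-off keying.

We turn to Theorem~\ref{thm:poisson}. By passing to subsequences, we may assume that the noise is either always strong or always weak in the sense of the preceding appendices.

Suppose that it is strong. For $m=\infty$, the ratio $w=x_0/\en$ solves
\begin{equation}\label{eq:w}
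  (1+w)\log(1+w)-w=\frac L{\en},
\end{equation}
and Eq.~\eqref{eq:strong} holds with $j_0=L/(\en w)$. The second case of the theorem follows by continuity. In the third case $w\to0$ and $w^2/2\sim L/\en$, which gives the claim. In the first case $\Lambda\leq L^{1/4}+\log L$, so $\xi=0$ and $u=1$. Here $w\to\infty$, and Eq.~\eqref{eq:w} gives $j_0=\log w-1+\ord(1)$. Since $\log w=\Lambda-\log j_0$, we get $j_0\sim\Lambda$ and then $j_0=\Lambda-\log\Lambda-1+\ord(1)$.

Weak noise can occur only in the first case. There $\log(1/\en)=\Ord(L/\log L)$, so $\es/\en\to0$, $\theta\to0$ and $\ell=\Lambda-\log L+\ord(1)$. Let $t$ be either of $t_\pm$, and put $\kappa=L/t$. Then $t\sim\Lambda$ and $\kappa^{-1}\log L\to\xi$, so that $\kappa\to\infty$. By Eq.~\eqref{eq:sandC}, it is enough to prove
\begin{equation}\label{eq:Mkappa}
  M(t)=\log(u\kappa)-1+\ord(1).
\end{equation}
For $m=\infty$ we have $\gamma(x)=\log x-1$. Write $\chi(s)=s-1-\log s$, which is decreasing on $(0,1]$.

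For fixed $s\in(0,u)$, the Chernoff bound $\Pr(S_x\geq z)\leq e^{-z\chi(x/z)}$, valid for $z>x$, gives
\[
  T_t(s\kappa)\leq2L\Pr(S_{s\kappa}\geq\kappa-1)\leq e^{-\kappa(\chi(s)-\xi-\ord(1))}\to0.
\]
Hence $M(t)\geq\log(s\kappa)-1-\ord(1)$.

For fixed $s$ slightly larger than $u$, we claim that eventually $T_t(s\kappa)>3\log L$. If $\xi=0$, then $s>1$ and Eq.~\eqref{eq:Tbounds} gives $T_t(s\kappa)\geq t\bigl(1-1/s-\ord(1)\bigr)$, where $t\geq\frac12L^{1/4}$. If $\xi>0$, take $s<1$. Then $\kappa\sim\xi^{-1}\log L$ and $\chi(s)<\xi$, and Stirling's formula gives
\[
  T_t(s\kappa)\geq\frac{t}{\kappa+2}\,\pi_{s\kappa}\bigl(\lceil\kappa\rceil\bigr)=L^{1-\chi(s)/\xi+\ord(1)}.
\]
The claim holds in both cases. Lemma~\ref{lem:stable} now forces $x_t<s\kappa$, so $M(t)\leq\log(s\kappa)-1$. Letting $s\to u$ from both sides proves Eq.~\eqref{eq:Mkappa}, and with it Eq.~\eqref{eq:lambert}.

\section{Asymptotics for Fixed Thermal Noise}\label{app:thermal}

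By Eq.~\eqref{eq:verdu} and Lemma~\ref{lem:convex}, $\capa_1=\lim_{x\to\infty}d_{\en}(x)$. By Lemma~\ref{lem:J}, this is the limit of $J_{\en}(x)/x$. For finite $m$, Eq.~\eqref{eq:Jder} shows that it equals $\log(1+m/\en)$.

Now let $m=1$ and fix $\en>0$, so that Appendix~\ref{app:strong} applies for small $\es$. We use two known facts. First, $H(S_x)=\frac12\log(2\pi ex)+\ord(1)$ as $x\to\infty$ \cite{adell10}. Second, an integer-valued variable $W$ has $H(W)\leq\frac12\log\bigl(2\pi e(\Var W+\frac1{12})\bigr)$ \cite{cover06}. Since $H(S_x+Z)\geq H(S_x)$, they give $H(S_x+Z)=\frac12\log(2\pi ex)+\ord(1)$.

Put $\kappa=L/\beta$ and $x_\pm=\kappa\pm\kappa^{3/4}$. By Eq.~\eqref{eq:dExplicit},
\begin{equation}\label{eq:dpm}
  d_{\en}(x_\pm)=\beta-\frac1\kappa\Bigl(\frac12\log(2\pi e\kappa)-g(\en)+\ord(1)\Bigr),
\end{equation}
which is the right-hand side of Eq.~\eqref{eq:geom}.

For the upper bound, take $x_1=x_+$ in Eq.~\eqref{eq:convStrong}. The ratio $U(x_+)/x_+=\beta-\bigl(\beta+\ord(1)\bigr)\kappa^{-1/4}$ is eventually smaller than $d_{\en}(x_+)$. Hence $\capa(\es)/\es\leq d_{\en}(x_+)+L^{-2}$.

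For the lower bound, take $x=x_-$ and $A=\log(Q_x/q)$ in Eq.~\eqref{eq:achStrong}, so that $\E A(Y)=xd_{\en}(x)$. Since $Q_x(y)\leq q(0)$ and $q(y)=q(0)e^{-\beta y}$, we have $A(y)\leq\beta y$. The fourth central moment of $Y$ is $\Ord(\kappa^2)$, and $(w-t)^+\leq w^4/t^3$ for $t>0$. Therefore
\[
  \E\bigl(A(Y)-L\bigr)^+\leq\beta\E(Y-\kappa)^+\leq\frac{\Ord(\kappa^2)}{(\kappa^{3/4}-\en)^3}\to0.
\]
As $\sigma/x\to0$ too, we obtain $\Ib(x_-)/\es\geq d_{\en}(x_-)-\ord(1/L)$. The two bounds and Eq.~\eqref{eq:dpm} prove Eq.~\eqref{eq:geom}.

\end{document}
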